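# SUPPORT PROPERTIES OF A FAMILY OF OVERLAPPING COMPACT SETS

Claude

*Autonomous unpublished manuscript*

*Abstract.* The problem of parallel supporting hyperplanes is studied for $m$ arbitrary nonempty compact sets in $\mathbb{R}^m$. A necessary and sufficient condition is given for it to be uniquely solvable for all right-hand sides and all small translations of the sets. The condition involves only determinants at the extreme points of the Minkowski sum and a planar test on its two-dimensional faces. After almost every rotation of the individual sets, the planar test is superfluous. Further, $m\geqslant 3$ compact convex sets in $\mathbb{R}^m$ whose contact points are affinely independent in every direction are shown to have precisely two common supporting halfspaces, except that there may be none for $m=4$. An existence conjecture of Mangolte and Raffalli is proved as well.

*Keywords*: set family, supporting hyperplane, vague matrix, Minkowski sum, Hopf fibration.

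*MSC 2020*: 52A20, 15A39, 49J52, 55R25

## 1. Introduction

A board can be laid on three stones lying apart so that it touches all of them. It never feels the parts of the stones that are turned away from it. One may therefore expect that only points which can be touched from the same direction matter, and that the bodies could even be allowed to penetrate each other. This paper determines how far the expectation is correct.

Nedoma [16, Theorem 1] considered connected compact sets $\mathcal{A}^1,\dots,\mathcal{A}^m\subset\mathbb{R}^m$ such that every choice of points $a^j\in\mathcal{A}^j$ is linearly independent. He proved that the system $\min\{a^Tz;\ a\in\mathcal{A}^j\}=c_j$ has a unique solution for every $c$. We replace his hypothesis by a weaker one, which is necessary and sufficient for unique solvability that survives small translations of the sets (Theorem 1).

The closest general criterion is that of Pang, Sun and Sun [17] and Gowda [10]: a semismooth map has a local Lipschitz inverse if and only if its limiting Jacobians have determinants of one nonzero sign and its local degree is $\pm1$. For piecewise affine maps, Kuhn and Löwen [11] and Scholtes [19] obtain injectivity by inspecting the cells of codimension two. We eliminate the degree condition for arbitrary compact sets, where no cell decomposition is available. What replaces it is a count of common tangents of two plane figures, and Theorem 2 shows that even this is needed only in exceptional positions.

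Common supporting hyperplanes have been studied mainly for separated families, in which every choice of points from the convex hulls is affinely independent. Bisztriczky [2] counted them for $m$ bodies in $\mathbb{R}^m$ (see also [12]). For $n\leqslant m$ bodies, the common supporting halfspaces form an $(m-n)$-sphere. This is due to Cappell et al. [5] in the strictly convex case and to Castillo, Doolittle and Samper [6] in general. In Section 3 we take $3\leqslant n\leqslant m$ and assume independence only for points touched from the same direction. Existence then fails for exactly three pairs $(m,n)$, and the count for $n=m\neq4$ is still two. In Section 4 we prove Conjecture 12 of Mangolte and Raffalli [13].

## 2. Parallel supporting hyperplanes (PSH) without regularity

Let $\mathcal{A}^1,\dots,\mathcal{A}^m\subset\mathbb{R}^m$ be nonempty compact sets. As in [16], the set $\mathbf{A}$ of all matrices with columns $a^j\in\mathcal{A}^j$ is called a *$V$-matrix*, and it is *regular* if all these matrices are nonsingular. Put

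$$f_j(z)=\min\{a^Tz;\ a\in\mathcal{A}^j\},\qquad f=(f_1,\dots,f_m)^T.$$

Problem PSH$(\mathbf{A},c)$. Find $z\in\mathbb{R}^m$ such that $f(z)=c$.

Passing to convex hulls changes neither $f$ nor the supporting halfspaces. **From now on each $\mathcal{A}^j$ is replaced by its convex hull**, and all definitions refer to the hulls.

The *contact sets* $\mathcal{A}^j_z=\{a\in\mathcal{A}^j;\ a^Tz=f_j(z)\}$ form a $V$-matrix $\mathbf{A}_z$, whose map is denoted by $f^z$. In particular, $\mathbf{A}_0=\mathbf{A}$. The set $\mathcal{S}_z=\sum_j\mathcal{A}^j_z$ is a face of the Minkowski sum $\mathcal{S}=\sum_j\mathcal{A}^j$. Let $P_z$ be the linear space parallel to $\operatorname{aff}\mathcal{S}_z$, and let $r(z)=\dim P_z$.

**Definition 1.** A matrix $B\in\mathbf{A}$ is *extreme* if the sum of its columns is an extreme point of $\mathcal{S}$. The $V$-matrix $\mathbf{A}$ is *oriented* if the determinants of its extreme matrices are all positive or all negative.

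Suppose that $r(z)=2$. Call $\lambda\in\mathbb{R}^m\setminus\{0\}$ *admissible* if $\sum_j\lambda_j\mathcal{A}^j_z\subset P_z$. Then the convex sets

$$C^+=\sum_j\max(\lambda_j,0)\,\mathcal{A}^j_z,\qquad C^-=\sum_j\max(-\lambda_j,0)\,\mathcal{A}^j_z$$

lie in a single plane parallel to $P_z$.

**Definition 2.** $\mathbf{A}$ has a *crossing* at $z$ if $r(z)=2$ and, for some admissible $\lambda$, the sets $C^+,C^-$ have more than two common supporting halfplanes in that plane.

**Theorem 1.** *Let $\mathbf{A}$ be a square $V$-matrix.*

(i) *If $\mathbf{A}$ is oriented, there is an integer $k\geqslant1$ such that PSH$(\mathbf{A},c)$ has between $1$ and $k$ solutions for every $c$, and exactly $k$ for almost every $c$. Moreover, $k=1$ if and only if $\mathbf{A}$ has no crossing.*

(ii) *The following assertions are equivalent:*

- (a) *there is an $\varepsilon>0$ such that PSH$(\mathbf{A}+X,c)$ has a unique solution for every $c$ and every matrix $X$ of spectral norm $\|X\|<\varepsilon$;*
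- (b) *PSH$(\mathbf{A},c)$ has a unique solution for every $c$, and it is a Lipschitz function of $c$;*
- (c) *$\mathbf{A}$ is oriented, it has no crossing, and the determinants of its extreme matrices are bounded away from zero.*

*If they hold and $\mu=\inf\{\|B^{-1}\|^{-1};\ B\text{ extreme}\}$, then the largest $\varepsilon$ in* (a) *is $\mu$ and the least Lipschitz constant in* (b) *is $1/\mu$.*

We use two known facts. First, $f_j$ is concave, Lipschitz and positively homogeneous, its superdifferential at $z$ is $\mathcal{A}^j_z$, and therefore [18, Section 23]

$$f(z+x)=f(z)+f^z(x)+o(|x|).\tag{1}$$

Second, the following result holds [20].

(Z) *For a finite concave function on $\mathbb{R}^d$, the points where the superdifferential has dimension at least $r$, $1\leqslant r\leqslant d$, can be covered by countably many Lipschitz images of $\mathbb{R}^{d-r}$.*

Call a subset of $\mathbb{R}^m$ *small* if its Hausdorff dimension is at most $m-3$. For $m\leqslant2$ this means that it is empty. Applying (Z) to $\sum f_j$, we see that $\{z;\ r(z)\geqslant3\}$ is small and that $D=\{z;\ r(z)=0\}$ has a null complement. For $z\in D$, the $V$-matrix $\mathbf{A}_z$ is a single matrix $B_z$, and $f'(z)=B_z^T$.

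**Lemma 1.** *Each $\mathbf{A}_z$ has an extreme matrix, and all its extreme matrices are extreme for $\mathbf{A}$. For all $z,x$ there is an extreme matrix $B$ of $\mathbf{A}$ with $f^z(x)=B^Tx$. Every extreme matrix of $\mathbf{A}$ is a limit of matrices $B_z$, $z\in D$.*

Proof. The face $\mathcal{S}_z$ has extreme points, and they are extreme in $\mathcal{S}$. This gives the first assertion. For the second, take an extreme matrix of $(\mathbf{A}_z)_x$.

An extreme point $s$ of $\mathcal{S}$ has only one representation $s=\sum a^j$ with $a^j\in\mathcal{A}^j$. Indeed, if $s=\sum b^j$ is another, then both points $s\pm(b^j-a^j)$ lie in $\mathcal{S}$, so $b^j=a^j$. By Straszewicz's theorem [18, Theorem 18.6], $s$ is a limit of exposed points, that is, of column sums of matrices $B_z$. Compactness and uniqueness of the representation give the third assertion. □

**Lemma 2.** *Let $\mathbf{A}$ be oriented. Then $f$ is proper and open, and there are positive integers $k=k(\mathbf{A})$ and $\nu(z)=k(\mathbf{A}_z)$ such that*

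$$\sum_{f(z)=c}\nu(z)=k\qquad\forall c\in\mathbb{R}^m.\tag{2}$$

*Almost every $c$ has exactly $k$ preimages. If $\nu(z)=1$, then $f$ is injective near $z$.*

Proof. This is the usual degree argument (compare [10], [17]). Let $\sigma$ be the sign of the extreme determinants. By Lemma 1, every $\mathbf{A}_z$ is oriented with the same sign, and $f^z$ vanishes only at $0$. By homogeneity, $|f^z(x)|\geqslant\alpha_z|x|$ for some $\alpha_z>0$. Thus all the maps $f^z$, including $f=f^0$, are proper. Put $k(\mathbf{A})=\sigma\deg f$ and $\nu(z)=\sigma\deg f^z$.

By (1), each $z$ is isolated in its fibre. The linear homotopy from $f(z+x)-f(z)$ to $f^z(x)$ has no zero on a sufficiently small sphere about $0$, so the local degree of $f$ at $z$ is $\deg f^z$. Additivity of the degree gives (2).

We have $\nu=1$ on $D$, and $f(\mathbb{R}^m\setminus D)$ is null since $f$ is Lipschitz. Hence almost every $c$ has exactly $k$ preimages. The image of $f$ contains a neighbourhood of $f(z)$ for $z\in D$, so $k\geqslant1$. Applying this conclusion to $\mathbf{A}_z$ gives $\nu(z)\geqslant1$ for all $z$. Since no local degree vanishes, $f$ is open.

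Finally, let $\nu(z)=1$ and take a closed ball about $z$ containing no other point of its fibre. For $c$ near $f(z)$, the positive integers $\nu$ sum to $1$ over the preimages of $c$ in this ball. So there is only one such preimage. □

**Lemma 3.** *Let $\mathbf{A}$ be oriented. If $r(z)\leqslant1$, then $\nu(z)=1$. If $r(z)=2$, the admissible vectors together with $0$ form a plane. For each admissible $\lambda$, the sets $C^+,C^-$ have exactly $2\nu(z)$ common supporting halfplanes, and each of the two sets $\{x\in P_z;\ \pm\lambda^Tf^z(x)>0\}$ has $\nu(z)$ components.*

Proof. We may suppose $r(z)\geqslant1$. Write $P=P_z$, let $\pi$ be the orthogonal projection onto $P$, and fix an extreme matrix $B$ of $\mathbf{A}_z$. Every contact set $\mathcal{A}^j_z$ lies in a translate of $P$, so

$$f^z(x+w)=f^z(x)+B^Tw\qquad(x\in P,\ w\in P^\perp).$$

Define $\gamma\colon P\to P$ by $\gamma(x)=\pi B^{-T}f^z(x)$. The equation $f^z(x+w)=B^Ty$ is equivalent to

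$$\gamma(x)=\pi y,\qquad w=(I-\pi)\bigl(y-B^{-T}f^z(x)\bigr).$$

By Lemma 2 for $\mathbf{A}_z$, the positively homogeneous map $\gamma$ is therefore onto, vanishes only at $0$, and takes some nonzero value exactly $\nu(z)$ times. It is open because $\gamma(U)=\pi B^{-T}f^z(U+P^\perp)$.

A positively homogeneous surjection of a line onto itself is bijective. This settles the case $r(z)=1$.

Let $r(z)=2$. Then $\gamma/|\gamma|$ is an open map of the unit circle of $P$ to itself. Its lift to the real line has no local extremum and hence is strictly monotone. So $\gamma/|\gamma|$ is a covering, and it has $\nu(z)$ sheets.

A vector $\lambda\neq0$ is admissible if and only if $B\lambda\in P$. In that case

$$\lambda^Tf^z(x)=(B\lambda)^T\gamma(x)\qquad(x\in P).$$

This function has exactly $2\nu(z)$ zeros on the circle and changes sign at each. It also equals $\min_{a\in C^+}a^Tx-\min_{a\in C^-}a^Tx$. Its zeros on the circle are thus the inner normals of the common supporting halfplanes. □

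The next lemma uses the principle, familiar from quasiregular mappings [14], that branching cannot be confined to codimension three.

**Lemma 4.** *If $\mathbf{A}$ is oriented and $\nu=1$ outside a small set, then $k=1$.*

Proof. Let $E$ be a closed small set and $O$ a nonempty open convex set. Then $O\setminus E$ is dense in $O$, connected and simply connected. To see this, take a segment $[p,q]\subset O\setminus E$, possibly a point. All $v$ for which $\operatorname{conv}\{p,q,v\}$ meets $E$ belong to

$$\{y+t(b-y);\ y\in[p,q],\ b\in E,\ t\geqslant1\}.$$

This set has dimension at most $m-1$. Hence any two points, or any closed polygon, of $O\setminus E$ can be joined to a suitable $v\in O$ by a cone avoiding $E$.

Let $Z$ be the set of points where $f$ is not locally injective. It is closed, and it is small by Lemma 2. Since $f$ is proper and Lipschitz, $E=f(Z)$ is closed and small too. Put $V=\mathbb{R}^m\setminus E$. The map $f\colon f^{-1}(V)\to V$ is a proper local homeomorphism, hence a covering.

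Each point of $\mathbb{R}^m\setminus Z$ has an open neighbourhood $U$ mapped homeomorphically onto a ball $O$. Then $U\cap f^{-1}(V)\cong O\setminus E$ is connected and dense in $U$. If $f^{-1}(V)$ were split into two disjoint nonempty open sets, their relative closures would therefore split the connected set $\mathbb{R}^m\setminus Z$. So $f^{-1}(V)$ is connected. As $V$ is simply connected, the covering has one sheet, and $k=1$. □

Proof of Theorem 1. (i) The number of solutions is given by Lemma 2. If there is no crossing, Lemma 3 gives $\nu(z)=1$ whenever $r(z)\leqslant2$, and Lemma 4 gives $k=1$. Conversely, $k=1$ forces $\nu\equiv1$ by (2), and Lemma 3 excludes crossings.

(ii) The map of $\mathbf{A}+X$ is $f+X^T$. Assume (a). We claim that

$$|f(x)-f(y)|\geqslant\varepsilon|x-y|\qquad\forall x,y.\tag{3}$$

If $x,y$ violate (3), then $X^T=-(f(x)-f(y))(x-y)^T/|x-y|^2$ has norm less than $\varepsilon$, and $f+X^T$ takes the same value at $x$ and $y$. This proves (3), and hence (b).

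Conversely, let $f$ be a bijection satisfying (3), and let $\|X\|<\varepsilon$. Then $z\mapsto f^{-1}(c-X^Tz)$ is a contraction. So (a) holds with the same $\varepsilon$.

Assume (b), in the form (3). For $z\in D$ we get $|B_z^Tx|\geqslant\varepsilon|x|$. The sign of $\det B_z$ is the local degree of the homeomorphism $f$, so it does not depend on $z$. By Lemma 1, both properties pass to all extreme matrices. Together with (i), this gives (c) and $\mu\geqslant\varepsilon$.

Assume (c). Then $\mu>0$, and $f$ is a homeomorphism by (i) and Lemma 2. Lemma 1 gives $|f^z(x)|\geqslant\mu|x|$. By (1),

$$\limsup_{c'\to c}\frac{|f^{-1}(c')-f^{-1}(c)|}{|c'-c|}\leqslant\frac1\mu\qquad\forall c.$$

Applying this along segments yields (3) with $\varepsilon=\mu$. □

Note. If all the sets are polytopes, a bijective $f$ has a piecewise linear inverse, so (c) characterizes unique solvability itself. For general sets we make no assertion about unstable unique solvability when $\mathbf{A}$ is not oriented.

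The planar test can usually be omitted.

**Theorem 2.** *Let $\mathbf{A}$ be a square $V$-matrix.*

(i) *If $\mathbf{A}$ is oriented, it has no crossing at $z$ provided that $\mathbf{A}_z$ is regular or that at most two of the sets $\mathcal{A}^j_z$ have more than one point.*

(ii) *If $m\geqslant2$ and $\mathbf{A}_z$ is regular for every $z\neq0$, then* (a)–(c) *hold.*

(iii) *For almost all $(R_1,\dots,R_m)\in SO(m)^m$, the $V$-matrix $(R_1\mathcal{A}^1,\dots,R_m\mathcal{A}^m)$ has no crossing if it is oriented.*

Proof. (i) Let $r(z)=2$. The number $f^z_j(x)-f^z_j(y)$ lies between the minimum and the maximum of $a^T(x-y)$ on the convex set $\mathcal{A}^j_z$. Hence $f^z(x)-f^z(y)=A^T(x-y)$ for some $A\in\mathbf{A}_z$. If $\mathbf{A}_z$ is regular, $f^z$ is thus injective and $\nu(z)=1$.

In the other case, at most two components of $f^z$ are nonlinear. Since the admissible vectors fill a plane, we can choose one for which $\lambda^Tf^z$ has at most one nonlinear term. This function is concave or convex. One of its two sign sets in Lemma 3 is then convex, so again $\nu(z)=1$.

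(ii) The determinant has no zero on the compact set $\{(z,A);\ |z|=1,\ A\in\mathbf{A}_z\}$, and it has one sign on each $\mathbf{A}_z$. The unit vectors with a given sign form a closed set. The sphere $\mathbb{S}^{m-1}$ is connected, so only one sign occurs. Every extreme point of $\mathcal{S}$ lies in some $\mathcal{S}_z$ with $z\neq0$, and the corresponding matrix lies in $\mathbf{A}_z$. This proves the determinant conditions in (c).

Part (i) excludes crossings at $z\neq0$, and also at $z=0$ if $m=2$. If $m\geqslant3$ and $r(0)=2$, then $\mathbf{A}_0=\mathbf{A}_z$ for a nonzero $z\perp P_0$, so (i) applies again.

(iii) By (i) we may assume $m\geqslant3$. Let $N_j$ be the set of unit vectors $z$ for which $\mathcal{A}^j_z$ is not a point. Apply (Z) to the restrictions of $f_j$ to the hyperplanes $z_i=\pm1$. It shows that $N_j$ is covered by countably many Lipschitz images of $\mathbb{R}^{m-2}$. For distinct $i,j,l$, the set $N_i\times N_j\times N_l$ therefore has Hausdorff codimension at least $3$ in $(\mathbb{S}^{m-1})^3$.

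Put $\Gamma=SO(m)^m$. The map

$$(\mathbb{R}^m\setminus\{0\})\times\Gamma\to(\mathbb{S}^{m-1})^3,\qquad(z,R)\mapsto(R_i^Tz,R_j^Tz,R_l^Tz)/|z|$$

is a submersion. So the preimage of $N_i\times N_j\times N_l$ has dimension at most $\dim\Gamma+m-3$. By Eilenberg's inequality [9, 2.10.25], its section over almost every $R$ is small.

Thus, for almost every $R$, the vectors $z$ at which three rotated sets have nontrivial contact sets form a small set. If the rotated $V$-matrix is oriented, (i) and Lemma 3 give $\nu=1$ outside this set and $\{r\geqslant3\}$. Lemma 4 and Theorem 1(i) finish the proof. □

Theorem 1 of [16] is a special case. If the original sets are connected and their $V$-matrix is regular, the determinant has one sign on it. By multilinearity the same is true after taking convex hulls, so compactness and Theorem 2(i) give (c). This case is also covered by Clarke's inverse function theorem [8].

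Example 1. Let $m\geqslant2$, let $e^j$ be the unit vectors and $e=\sum e^j$. Take a closed ball $C$ in the halfspace $e^Ty>0$ and put $\mathcal{A}^j=C+\delta e^j$, $\delta>0$. For $z\neq0$, $\mathbf{A}_z$ is one matrix $\delta I+ye^T$ with $y\in C$, and its determinant is $\delta^{m-1}(\delta+e^Ty)>0$. So Theorem 2(ii) applies, although for small $\delta$ the balls have a common interior point. By compactness it also applies to all compact sets sufficiently close to these balls in the Hausdorff metric, including finite ones.

Example 2. Crossings do occur. Let $m=3$, let $k\geqslant2$ be an integer, write $z=(\rho\cos\theta,\rho\sin\theta,t)$, and put

$$f_3=t-k^2\rho,\qquad f_1=f_3+\rho\cos k\theta,\qquad f_2=f_3+\rho\sin k\theta.$$

A function $\rho\varphi(\theta)$ is concave when $\varphi+\varphi''\leqslant0$. So the $f_j$ belong to three strictly convex discs in the plane $a_3=1$. The extreme matrices are the matrices $f'(z)^T$ with $\rho>0$, and all have determinant $k$. There are $k$ solutions unless $c_1=c_2=c_3$. The example also shows that the uniqueness in the local criterion [16, Theorem 2] can only be understood locally.

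## 3. Common supporting halfspaces of overlapping sets

Let $F=\{\mathcal{A}^1,\dots,\mathcal{A}^n\}$ be a family of nonempty compact convex sets in $\mathbb{R}^m$. Its common supporting halfspaces correspond, through their inner normals, to the points of

$$T=\{u\in\mathbb{S}^{m-1};\ f_1(u)=\dots=f_n(u)\}.$$

Theorem 1(i) with $c=0,e,-e$ gives the following extension of [16, Theorem 3].

**Corollary 1.** *If $n=m$ and $\mathbf{A}$ is oriented and has no crossing, then $F$ has precisely two common supporting halfspaces.*

We next consider a hypothesis that does not refer to the origin.

**Definition 3.** $F$ is *tangentially independent* if, for every $u\neq0$, any points $a^j\in\mathcal{A}^j_u$, $j=1,\dots,n$, are affinely independent.

**Theorem 3.** *Let $3\leqslant n\leqslant m$ and let $F$ be tangentially independent.*

(i) *$T\neq\emptyset$ unless $(m,n)$ is $(4,4)$, $(8,6)$ or $(16,10)$.*

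(ii) *If $T\neq\emptyset$ and $m\leqslant2n-3$, then $T$ has the integral Čech cohomology of $\mathbb{S}^{m-n}$.*

(iii) *If $n=m\neq4$, there are precisely two common supporting halfspaces. If $n=m=4$, there are two or none.*

Examples 3 and 4 show that all three exceptions occur and that $2n-3$ cannot be replaced by $2n-2$. The topology behind the theorem is that of real Milnor fibrations (see [15, Section 11], [7], [1]). The next lemma belongs to that theory, and we prove it in the form needed.

**Lemma 5.** *Let $2\leqslant p<m$ and let $g\colon\mathbb{R}^m\setminus\{0\}\to\mathbb{R}^p$ be a smooth submersion, positively homogeneous of degree one. Put $G=g|_{\mathbb{S}^{m-1}}$ and $L=G^{-1}(0)$. If $L=\emptyset$, then $(m,p)$ is $(4,3)$, $(8,5)$ or $(16,9)$. If $L\neq\emptyset$ and $m\leqslant2p-1$, then $L$ has the integral cohomology of $\mathbb{S}^{m-p-1}$.*

Proof. Since $g'(u)u=g(u)$, the map $G$ is a submersion along $L$, and $\psi=G/|G|$ is a submersion to $\mathbb{S}^{p-1}$ off $L$.

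Let $L=\emptyset$. If $p=2$, then $\psi$ lifts to a real function on $\mathbb{S}^{m-1}$, which has a critical point. So $p\geqslant3$. By Ehresmann's theorem, $\psi$ is a fibre bundle. Its fibre is a closed manifold of dimension $m-p\geqslant1$, connected because the base is simply connected.

Browder's theorem [4] states that, when a sphere is fibred over a polyhedron with a connected polyhedral fibre, and neither base nor fibre is a point, the fibre is homotopy equivalent to $\mathbb{S}^1$, $\mathbb{S}^3$ or $\mathbb{S}^7$. Hence $m-p\in\{1,3,7\}$. The inclusion of the fibre is null-homotopic, so

$$\pi_i(\mathbb{S}^{p-1})\cong\pi_i(\mathbb{S}^{m-1})\oplus\pi_{i-1}(\mathbb{S}^{m-p})\qquad(i\geqslant2).$$

Comparing the first nonzero groups gives $p-1=m-p+1$. This leaves the three stated pairs.

Let $L\neq\emptyset$. For small $\varepsilon$, the set $\{|G|\leqslant\varepsilon\}$ is the product of $L$ and a $p$-ball, with $G$ as the projection. The manifold $M=\{|G|\geqslant\varepsilon\}$ is connected, as $L$ has codimension $p\geqslant2$. Both $\psi|_M$ and $\psi|_{\partial M}$ are submersions, so $\psi|_M$ is a bundle.

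The set $\Phi=G^{-1}([0,\infty)e^1)$ is a fibre of this bundle with a collar attached. It is a compact orientable $(m-p)$-manifold with boundary $L$. Every component of $\Phi$ has nonempty boundary, because the boundaryless components of the fibres form an open and closed proper subset of $M$. Hence the homology and cohomology of $\Phi$ vanish in degrees $\geqslant m-p$.

The complement of $\Phi$ deformation retracts onto the part of $M$ over the contractible set $\mathbb{S}^{p-1}\setminus\{e^1\}$. It is thus homotopy equivalent to $\Phi$, and Alexander duality gives

$$\widetilde H_i(\Phi)\cong\widetilde H^{m-2-i}(\Phi).$$

For $i<m-p$ we have $m-2-i\geqslant p-1\geqslant m-p$. So $\Phi$ is acyclic, and Lefschetz duality gives the assertion about $L=\partial\Phi$. □

Proof of Theorem 3. Put $p=n-1$, $g=(f_j-f_n)_{j<n}$ and $G=g|_{\mathbb{S}^{m-1}}$. Take smooth probability densities $\chi_s$ on $SO(m)$ whose supports shrink to the identity, and put

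$$f_{j,s}(u)=\int f_j(Ru)\chi_s(R)\,dR.$$

These functions are concave, positively homogeneous and smooth off $0$, and they converge to $f_j$ locally uniformly. Define $g_s$ and $G_s$ from them in the same way.

If unit vectors $u_s$ tend to $u$, the gradients $\nabla f_{j,s}(u_s)$ are bounded. Their accumulation points are supergradients of $f_j$ at $u$, that is, points of $\mathcal{A}^j_u$. Tangential independence and compactness therefore give a $\delta>0$ such that, for all large $s$,

$$|g_s'(u)^T\lambda|\geqslant\delta\qquad(|u|=|\lambda|=1).$$

Thus Lemma 5 applies to $g_s$. The radial component of $g_s'(u)^T\lambda$ is $\lambda^TG_s(u)$, so $G_s$ is a submersion wherever $|G_s|<\delta$. By Ehresmann's theorem it is a trivial bundle, possibly empty, over the open $\delta$-ball. For fixed $s$, all inclusions among the sets $W_s(\varepsilon)=\{|G_s|\leqslant\varepsilon\}$, $0\leqslant\varepsilon<\delta$, are therefore homotopy equivalences.

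Put $\varepsilon_s=4^{-s}\delta$. Pass to a subsequence for which the above holds for all $s\geqslant1$ and $|G_s-G|\leqslant\varepsilon_s/2$. Then

$$W_{s+1}(\varepsilon_{s+1})\subset W_s(\varepsilon_s)\subset W_{s+1}(2\varepsilon_s)\subset W_s(3\varepsilon_s).$$

Both composites of two consecutive inclusions are homotopy equivalences. So the middle inclusion, and then the first, induces an isomorphism in cohomology. The compact sets $W_s(\varepsilon_s)$ decrease to $T$, and continuity of Čech cohomology gives

$$\check H^*(T)\cong H^*(G_1^{-1}(0)).$$

In particular, these two sets are empty simultaneously. Lemma 5 now proves (i) and (ii).

For (iii) it remains to show that $T$ is finite. Suppose that $u$ is an accumulation point of $T$. By (1), there is a unit vector $x\perp u$ with $f^u_1(x)=\dots=f^u_m(x)$. Choose $a^j\in\mathcal{A}^j_u$ with $(a^j)^Tx=f^u_j(x)$. The $m-1$ independent vectors $a^j-a^m$ are then orthogonal to both $u$ and $x$, which is impossible. □

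Example 3. Let $\mathbb{K}$ be the complex numbers, the quaternions or the octonions, with an orthonormal real basis $b_1,\dots,b_d$, where $d=2,4,8$. On $\mathbb{K}^2=\mathbb{R}^{2d}$ define the symmetric orthogonal maps

$$Q_0(\alpha,\beta)=(\alpha,-\beta),\qquad Q_j(\alpha,\beta)=(\bar b_j\beta,\,b_j\alpha)\quad(1\leqslant j\leqslant d).$$

For a unit vector $u=(\alpha,\beta)$, the vectors $Q_ju$ are orthonormal. The numbers $s_j=u^TQ_ju$ are the coordinates of the Hopf map, and

$$\sum s_j^2=(|\alpha|^2-|\beta|^2)^2+4|\alpha|^2|\beta|^2=1.$$

Hence $u=\sum s_jQ_ju$.

Let $F$ consist of the unit ball and the $d+1$ ellipsoids with support functions $h_j(u)=(u^T(I+\frac12Q_j)u)^{1/2}$. A common supporting halfspace would require all $s_j$ to vanish, so there is none.

The contact points with outer unit normal $u$ are $u$ and $a^j=(u+\frac12Q_ju)/h_j$. Suppose that $\sum\lambda_j(a^j-u)=0$, and put $\tau=\sum\lambda_j(1-1/h_j)$. Comparing the coefficients of $Q_ju$ gives $\lambda_j=2\tau h_js_j$. Since $h_j^2=1+s_j/2$, we obtain

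$$\tau=2\tau\sum s_j(h_j-1)=\tau\sum\frac{s_j^2}{h_j+1}.$$

The last sum is less than $1$, so $\tau=0$ and $\lambda=0$. Thus $F$ is tangentially independent, and $(m,n)=(2d,d+2)$ runs through the three exceptional pairs.

Example 4. Every smooth submersion $g\colon\mathbb{R}^m\setminus\{0\}\to\mathbb{R}^{n-1}$, positively homogeneous of degree one, comes from a tangentially independent family. Indeed, $f_n=-K|u|$ and $f_j=f_n+g_j$ are concave for large $K$. For $m=n=2$, the map $g=\rho\cos k\theta$ gives $2k$ halfspaces, so the assumption $n\geqslant3$ is needed.

For $m=2n-2$, write $u=(x,y)$ with $x,y\in\mathbb{R}^{n-1}$, and put $q(u)=|y|^2x+|x|^2y$. A critical point $u\neq0$ of $\lambda^Tq$, $|\lambda|=1$, satisfies

$$|y|^2\lambda+2(\lambda^Ty)x=0=|x|^2\lambda+2(\lambda^Tx)y.$$

This forces $x=\xi\lambda$ and $y=\eta\lambda$ with $\xi\eta\neq0$ and $\eta+2\xi=\xi+2\eta=0$, which is impossible. So $g(u)=q(|u|^{-2/3}u)$ is a submersion. Here $T$ consists of three disjoint spheres, given by $x=0$, $y=0$ and $x=-y$.

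## 4. Existence under partial separation

If only existence is required, it suffices that one point of each set protrudes suitably from the others.

**Theorem 4.** *Let $F$ consist of $n$ nonempty compact convex sets in $\mathbb{R}^m$, $2\leqslant n\leqslant m$.*

(i) *Suppose that there are points $q^j\in\mathcal{A}^j$ such that*

$$\operatorname{conv}\{q^i;\ i\in I\}\cap\operatorname{conv}\bigcup_{j\notin I}\mathcal{A}^j=\emptyset\quad\text{whenever }\emptyset\neq I\subsetneq\{1,\dots,n\}.\tag{4}$$

*Then $F$ has at least two common supporting halfspaces.*

(ii) *Let $n=m$, and let $\mathcal{U}^i$ be the union of all $(m-2)$-dimensional affine subspaces meeting every $\mathcal{A}^j$, $j\neq i$. If $\mathcal{A}^i\not\subset\operatorname{int}\mathcal{U}^i$ for every $i$, then $F$ has a common supporting halfspace.*

Part (ii), applied to convex hulls, proves [13, Conjecture 12]. It does not need the connectedness assumed there, and it puts all the sets on the same side of the hyperplane. The proof uses the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma, whose kinship with the separated case is noted in [6, Remark 3.9].

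**Lemma 6.** *Let $2\leqslant n\leqslant m$, and let points $q^j\in\mathbb{R}^m$ satisfy* (4) *and $\operatorname{dist}(q^j,\mathcal{A}^j)\leqslant\varepsilon$. Then $\max_jf_j(u)-\min_jf_j(u)\leqslant\varepsilon$ for some unit vector $u$. If $\varepsilon=0$, there are at least two such vectors.*

Proof. By (4), there are vectors $u_I$ with $(q^i)^Tu_I<f_j(u_I)$ for $i\in I$, $j\notin I$. Let $\Delta$ be a simplex with vertices $1,\dots,n$ and faces $\Delta_I$. Send the barycentre of each proper face $\Delta_I$ to $u_I$, and extend linearly over the barycentric subdivision of $\partial\Delta$.

The image $u$ of a point of a proper face $\Delta_I$ is a convex combination of vectors $u_{I_1},\dots,u_{I_l}$ with $I_1\subset\dots\subset I_l\subset I$. Fix $i\in I_1$. Concavity gives

$$f_j(u)>(q^i)^Tu\geqslant f_i(u)-\varepsilon|u|\qquad\forall j\notin I.\tag{5}$$

In particular $u\neq0$. Normalizing, we obtain a map $\varphi\colon\partial\Delta\to\mathbb{S}^{m-1}$. It extends continuously to $\Delta$ because $n-2<m-1$. The closed sets

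$$Y_i=\{x\in\Delta;\ f_i(\varphi(x))\leqslant\min_jf_j(\varphi(x))+\varepsilon\}$$

cover $\Delta$. They also satisfy $\Delta_I\subset\bigcup_{i\in I}Y_i$: either the minimum is attained at an index in $I$, or (5) applies. By the KKM lemma they have a common point, whose image is the required vector.

If $\varepsilon=0$, then (5) shows that $\varphi(\partial\Delta)$ misses $T$. Given $u_0\in T$, choose the extension with values in the contractible set $\mathbb{S}^{m-1}\setminus\{u_0\}$. The same argument produces a second point of $T$. □

Proof of Theorem 4. Part (i) is the case $\varepsilon=0$ of Lemma 6.

For (ii), fix $\varepsilon>0$ and points $p^i\in\mathcal{A}^i\setminus\operatorname{int}\mathcal{U}^i$. We choose points $q^i$ and numbers $\delta_i>0$ successively. Take $q^i\notin\mathcal{U}^i$ with

$$|q^i-p^i|\leqslant\min(\varepsilon,\delta_1,\dots,\delta_{i-1}).$$

By the definition of $\mathcal{U}^i$, the point $q^i$ together with any points $a^j\in\mathcal{A}^j$, $j\neq i$, forms an affinely independent system. By compactness, there is a $\delta_i>0$ such that this remains true whenever $\operatorname{dist}(a^j,\mathcal{A}^j)\leqslant\delta_i$ for all $j\neq i$.

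Suppose that (4) fails for some $I$, and let $i=\min I$. We obtain an affine dependence among the points $q^l$, $l\in I$, and some points $a^j\in\mathcal{A}^j$, $j\notin I$. Since $\operatorname{dist}(q^l,\mathcal{A}^l)\leqslant\delta_i$ for $l>i$, this contradicts the choice of $\delta_i$.

So Lemma 6 applies for every $\varepsilon>0$. Any accumulation point of the resulting unit vectors as $\varepsilon\to0$ belongs to $T$. □

Note. Another relaxation of separation, for finite sets, is considered in [3, Section 4]. There the protruding points may depend on $I$. This cannot be allowed in (4). In Example 3 the vector $(s_j)$ takes every sign pattern, so each nonempty proper subfamily protrudes beyond the remaining sets in some direction, and yet $T=\emptyset$.
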